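# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF THE KERNEL QUANTILE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Falk (1985) proved that kernel quantile estimators, centered at the smoothed quantiles, are jointly asymptotically normal. His theorem covers kernels with bounded support and integral one, bandwidths tending to zero, and quantile functions whose derivative is bounded near the chosen levels and continuous at them. We derive it from one integration by parts and the central limit theorem for i.i.d. vectors, without Bahadur–Kiefer theory or weak convergence of processes.

A short supplement shows that it is enough for the quantile function to be Lipschitz near these levels and differentiable at them.

*AMS subject classifications.* Primary 60F05; secondary 62G20, 62G30.

*Key words and phrases.* Kernel quantile estimator, uniform order statistic, integration by parts, central limit theorem.

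## 1. Introduction and main result

Let $F_n$ be the empirical distribution function of $n$ independent observations with distribution function $F$, and put $F^{-1}(u):=\inf\{x:F(x)\ge u\}$ for $0<u<1$. Given a kernel $k$ and a bandwidth $\alpha_n>0$, the kernel estimator of the $q$-quantile is

$$\hat q_n(F_n):=\alpha_n^{-1}\int_0^1F_n^{-1}(u)\,k((q-u)/\alpha_n)\,du. \tag{1.1}$$

The same formula with $F$ in place of $F_n$ defines the smoothed quantile $\hat q_n(F)$.

Falk (1985, Theorem 1.3) found the joint limit law of finitely many such estimators. His proof linearizes the empirical quantile function by the uniform Bahadur approximation of Kiefer (1970), and then applies central limit theory to the resulting triangular array. One can instead start from the weak convergence of the uniform quantile process to a Brownian bridge (see Shorack and Wellner, 1986). In both cases the main work lies in the quoted theorem, which controls a supremum over quantile levels. For further results on (1.1), see Yang (1985) and Sheather and Marron (1990).

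Since (1.1) is an integral, a moment bound at each single level is enough. Lemma 1.4 below gives such a bound: near $q$, the uniform empirical quantile function is close in mean square to the identity plus one random shift. The shift is a sample mean which involves neither the kernel nor the bandwidth. The proof therefore needs no maximal inequality, no triangular array and no limiting covariance computation.

The ingredients have precedents. Ghosh (1971) showed that Bahadur's representation is much easier to prove in probability than almost surely. Duttweiler (1973) computed its exact mean square error for uniform samples, and Lemma 1.4 is a bound of the same kind for two possibly different levels. Stigler (1969) treated linear functions of order statistics by mean square approximation, starting from the Hájek projection of a single order statistic. Formula (1.5) below can also be obtained from that projection, and the integration by parts used here is an instance of Hoeffding's covariance formula. Our contribution is the short route from this formula to the full statement of Falk's theorem, which reads as follows.

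**1.2 THEOREM** (Falk, 1985). *Let $0<q_1<\dots<q_r<1$ and $G:=F^{-1}$. Assume for $1\le i\le r$ that*

(a) *$G'$ exists and is bounded in a neighborhood of $q_i$, and is continuous at $q_i$;*

(b) *$k_i:\mathbb R\to\mathbb R$ has bounded support and $\int k_i(x)\,dx=1$;*

(c) *$\alpha_{in}>0$ and $\alpha_{in}\to0$ as $n\to\infty$.*

*Define $\hat q_{in}$ by (1.1) with $q_i$, $k_i$ and $\alpha_{in}$. Then*

$$n^{1/2}\big(\hat q_{in}(F_n)-\hat q_{in}(F)\big)_{i=1}^r$$

*converges in distribution to $N(\mathbf 0,\Sigma)$, where $\Sigma$ is the symmetric matrix with entries $\sigma_{ij}=G'(q_i)G'(q_j)\,q_i(1-q_j)$ for $i\le j$.*

**1.3 REMARKS.** The integral in (b) is a Lebesgue integral, so $\|k_i\|:=\int|k_i(x)|\,dx<\infty$. The kernels may be unbounded and may change sign, the bandwidths may tend to zero at any rates, and $G'(q_i)$ may vanish. Apart from calculus and basic probability, the proof uses only the quantile transformation, the mean and variance of a beta distribution, and the central limit theorem for bounded i.i.d. vectors.

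Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and let $U_{1:n}\le\dots\le U_{n:n}$ be the order statistics of the first $n$. For $u,q\in(0,1)$ put

$$Q_n(u):=U_{\lceil nu\rceil:n},\qquad D_n(q):=n^{-1}\sum_{l=1}^n\big(q-1\{U_l\le q\}\big).$$

Then $ED_n(q)=0$ and $nED_n(q)^2=q(1-q)$.

**1.4 LEMMA.** *For all $n\ge1$ and $u,q\in(0,1)$,*

$$nE\big(Q_n(u)-u-D_n(q)\big)^2\le|u-q|+3n^{-1/2}.$$

PROOF. Write $m:=\lceil nu\rceil$, $V:=U_{m:n}$ and $D:=D_n(q)$. The variable $V$ has a beta distribution with mean $p:=m/(n+1)$ and variance $p(1-p)/(n+2)$. Note that $|p-u|\le1/n$.

The function $w(t):=\min(t,q)-tq$ vanishes at $0$ and $1$, and $-w'(t)=q-1\{t\le q\}$ for $t\ne q$. Fix all observations except $U_l$. As a function of $U_l$, the order statistic $V$ is continuous and piecewise linear, with slope $1$ on the interval where $V=U_l$ and slope $0$ elsewhere. Integrating by parts in $U_l$, and then averaging over the other observations, we get

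$$E\big[V\,(q-1\{U_l\le q\})\big]=E\big[w(U_l)\,1\{V=U_l\}\big].$$

Almost surely $V=U_l$ for exactly one $l\le n$. Summation over $l$ therefore gives

$$n\operatorname{Cov}(V,D)=Ew(V)=E\min(V,q)-pq. \tag{1.5}$$

Since $V+q-2\min(V,q)=|V-q|$, it follows that

$$\begin{aligned}n\operatorname{Var}(V-D)&\le p(1-p)+q(1-q)-2E\min(V,q)+2pq\\&=E|V-q|-(p-q)^2\\&\le E|V-p|+|p-u|+|u-q|\\&\le n^{-1/2}+n^{-1}+|u-q|.\end{aligned}$$

Adding $n\{E(V-u-D)\}^2=n(p-u)^2\le n^{-1}$ proves the lemma. ∎

PROOF OF THEOREM 1.2. We may take the observations to be $G(U_1),\dots,G(U_n)$. Since $G$ is nondecreasing, $F_n^{-1}=G\circ Q_n$.

Fix $i$, drop it from the notation, and write $D_n:=D_n(q)$. Let $k$ vanish outside $[-c,c]$. By (a), $G$ has a Lipschitz constant $L$ on some open interval $I\subset(0,1)$ containing $q$. Whenever $\alpha>0$ and both points $q\pm c\alpha+t$ lie in $I$, define

$$g(\alpha,t):=\int_{-c}^ck(x)\,G(q-\alpha x+t)\,dx.$$

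With $u_x:=q-\alpha_nx$, we have for large $n$

$$\hat q_n(F)=g(\alpha_n,0),\qquad \hat q_n(F_n)=\int_{-c}^ck(x)\,G(Q_n(u_x))\,dx.$$

We first replace $Q_n(u_x)$ by $u_x+D_n$. Let $A_n$ be the event that the four points $q\pm c\alpha_n+D_n$ and $Q_n(q\pm c\alpha_n)$ lie in $I$. By $ED_n^2\to0$ and Lemma 1.4, all four tend to $q$ in mean square, so $P(A_n)\to1$. On $A_n$, monotonicity places $u_x+D_n$ and $Q_n(u_x)$ in $I$ for every $|x|\le c$. Hence Fubini's theorem, the Cauchy–Schwarz inequality and Lemma 1.4 yield

$$\begin{aligned}n^{1/2}\int_{A_n}\big|\hat q_n(F_n)-g(\alpha_n,D_n)\big|\,dP&\le L\int_{-c}^c|k(x)|\;n^{1/2}E|Q_n(u_x)-u_x-D_n|\,dx\\&\le L\|k\|\,(c\alpha_n+3n^{-1/2})^{1/2}\to0.\end{aligned}\tag{1.6}$$

Next we have the deterministic limit

$$\frac{g(\alpha,t)-g(\alpha,0)}{t}-G'(q)\to0\qquad\text{as }(\alpha,t)\to(0,0),\ \alpha>0,\ t\ne0. \tag{1.7}$$

Indeed, by the mean value theorem and $\int k(x)\,dx=1$, the absolute value of the left side is at most $\|k\|\sup\{|G'(s)-G'(q)|:|s-q|\le c\alpha+|t|\}$. This tends to zero by (a).

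Since $n^{1/2}D_n$ is bounded in probability, (1.6) and (1.7) give, for every $i$,

$$n^{1/2}\big(\hat q_{in}(F_n)-\hat q_{in}(F)\big)=n^{-1/2}\sum_{l=1}^nG'(q_i)\big(q_i-1\{U_l\le q_i\}\big)+o_P(1). \tag{1.8}$$

The vectors $\big(G'(q_i)(q_i-1\{U_l\le q_i\})\big)_{i=1}^r$, $l\ge1$, are i.i.d., bounded and centered, and their covariance matrix is $\Sigma$. The central limit theorem and Slutsky's lemma finish the proof. ∎

## 2. Removal of the continuity assumption

The proof of Theorem 1.2 used condition (a) twice. The probabilistic step (1.6) required only a Lipschitz bound, and the continuity of $G'$ entered only in the deterministic step (1.7). A different argument for that step gives the following extension.

**2.1 THEOREM.** *Theorem 1.2 and the representation (1.8) remain true if (b) and (c) are kept and (a) is replaced by*

(a′) *$G$ is Lipschitz in a neighborhood of $q_i$ and differentiable at $q_i$.*

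In particular, the continuity requirement can simply be deleted from (a). For example, let $G(q)=0$ and $G(q+y)=2y+y^2\sin(1/y)$ for small $y\ne0$. Such a quantile function satisfies (a′) at $q$, but not (a).

PROOF. Only (1.7) has to be checked. Put $H(y):=G(q+y)-G(q)-G'(q)y$. Near $0$ this function has Lipschitz constant $2L$, and $H(y)=o(|y|)$. The left side of (1.7) equals

$$\Delta_{\alpha,t}(k):=t^{-1}\int_{-c}^ck(x)\{H(t-\alpha x)-H(-\alpha x)\}\,dx.$$

We show that this tends to zero for every $k\in L^1[-c,c]$, whatever its integral. The functional is linear in $k$, and $|\Delta_{\alpha,t}(k)|\le2L\|k\|$ for all small $\alpha$ and $|t|$. Step functions are dense in $L^1[-c,c]$, so it suffices to treat $k=1_{[a,b]}$ with $-c\le a<b\le c$. In this case

$$\begin{aligned}\Delta_{\alpha,t}(k)&=t^{-1}\int_a^b\{H(t-\alpha x)-H(-\alpha x)\}\,dx\\&=(\alpha t)^{-1}\int_0^t\{H(s-\alpha a)-H(s-\alpha b)\}\,ds,\end{aligned}\tag{2.2}$$

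as one sees by expressing both integrals through a primitive of $H$.

Let $h:=\sup\{|H(y)|:|y|\le c\alpha+|t|\}$, so that $h=o(\max(\alpha,|t|))$. In absolute value, the first expression in (2.2) is at most $4ch/|t|$ and the second is at most $2h/\alpha$. Consequently

$$|\Delta_{\alpha,t}(k)|\le(4c+2)\,h/\max(\alpha,|t|)\to0,$$

which proves (1.7). ∎
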